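# Codebooks Find the Water Level: Balanced Online Quantization Approaches Shannon's Bound for High-Dimensional Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of dimensional collapse in VQ-VAEs replaces the learned codebook by an ideal rate-distortion channel. We prove that codebook training produces this channel in a high-dimensional limit. Consider Gaussian latents in dimension $d\to\infty$, with bounded covariance of trace $\Theta(d)$, and $K=e^{\Theta(d)}$ codes. The codes follow the moving-average update with a small step $\gamma$, under an assignment that equalizes their usage. From **any** initial codewords of norm $O(\sqrt d)$, the excess over Shannon's distortion shrinks like $(1-\gamma^2)^n$ in $n$ rounds, down to $O(\gamma^{1/6})d$. The number of rounds needed depends on neither $d$ nor $K$. Nearest-neighbor assignment with code splitting also approaches Shannon's bound, provided no mode lies below the water level. Finally, a linear VQ-VAE with balanced assignment and slowly trained, norm-clipped weights follows the RD-AE flow of Zhao et al. (2026), on bounded time intervals where that flow is bounded and nondegenerate.

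## 1 Introduction

A VQ-VAE learns its codebook by a local rule: each code takes a small step toward the latents assigned to it (van den Oord et al., 2017). Shannon (1959) determined the best distortion that a large codebook can achieve, by drawing it at random from the right distribution. His theorem does not say whether a local rule can find such a codebook, and there are bad places to get stuck. For white Gaussian data, the codebook $\{\pm\sqrt{2/\pi}\}^d$ is a fixed point of Lloyd's algorithm and uses all its codes equally. Its distortion is about $0.363d$, against Shannon's $0.25d$.

This question underlies the account of dimensional collapse by Zhao et al. (2026). Their RD-AE flow avoids tracking $K$ codewords by assuming that the quantizer is the optimal rate-distortion channel at every instant. Their water level, collapse mechanism and warm-up bound all rest on that assumption.

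We derive the assumption from the training rule. The mechanism is the sampling noise in the update. Noise displaces each code, which costs distortion. It also gives each input a choice among many independently displaced codes, which saves distortion. We compute both effects to second order and show that they can balance only near Shannon's bound.

**Contributions.** All results concern Gaussian data with $d\to\infty$ and $\log K$ proportional to $d$.

- With balanced assignment, the moving-average update approaches the reverse water-filling optimum from every bounded initialization, in a dimension-free number of rounds (Theorem 1).
- With nearest-neighbor assignment and splitting, the same holds when no mode is below water. This rule uses only samples, and $O_\varepsilon(K)$ of them give excess distortion $\varepsilon d$ (Theorem 2).
- RD-AE is the limit of joint encoder, decoder and codebook training with balanced assignment and slow, clipped weights. The weights may be dense and the commitment weight is any fixed $\beta\ge0$ (Theorem 3).

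**Prior work.** The online update goes back to MacQueen (1967), and splitting to Linde et al. (1980). Usage is equalized by the conscience mechanism of DeSieno (1988) and by optimal-transport assignment (Asano et al., 2020; Zhang et al., 2024).

Lloyd's algorithm converges globally for suitable log-concave scalar sources (Kieffer, 1982). In higher dimension there are multiple local optima (Gray and Karnin, 1982), and the usual guarantees give only stationarity (Emelianenko et al., 2008). Closest to our setting, Mérigot et al. (2021) bound the error of an equal-mass Lloyd step from well-separated points in fixed dimension. Their bounds do not reach Shannon's value.

Zamir and Rose (2001) reach the rate-distortion function by repeatedly redrawing a random codebook. Rose (1994) and Yang et al. (2023) optimize a reproduction distribution instead of a code. Adding noise to escape poor codebooks was proposed by Zeger et al. (1992), and our comparison of cell variance with a temperature follows Rose (1994). We know of no earlier proof that a local codebook update approaches Shannon's bound from arbitrary initial codewords.

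## 2 Background

Logarithms are natural. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The quadratic Wasserstein distance is $\mathcal W$.

**Reverse water-filling.** Let $z\sim N(0,\Lambda)$, with eigenvalues $\lambda_j$. The water level $\theta$ and Shannon distortion $D^\star$ at rate $\log K$ are defined by
$$\rho(\theta):=\tfrac12\sum_j\log_+(\lambda_j/\theta)=\log K,\qquad D^\star=\sum_j\min(\lambda_j,\theta).$$
Every quantizer with $K$ values has mean squared error at least $D^\star$.

**Linear VQ-VAEs and RD-AE.** An input $x\sim N(0,\Sigma)$ is encoded as $z=W_1x$, quantized to $z_q$, and decoded as $W_2z_q$. Put $M_1=\mathbb E[z_qx^\top]$ and $M_2=\mathbb E[z_qz_q^\top]$. Straight-through training moves the $d\times d$ weights in the directions
$$\dot W_1=2W_2^\top(\Sigma-W_2M_1)-2\beta(W_1\Sigma-M_1),\qquad \dot W_2=2(M_1^\top-W_2M_2).\tag{1}$$
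The RD-AE flow is (1) with the moments of the ideal channel. These are $M_1=MW_1\Sigma$ and $M_2=M\Lambda$, where $\Lambda=W_1\Sigma W_1^\top$ and $M=(1-\theta/\Lambda)_+$, defined spectrally.

## 3 Theory of codebook training

### 3.1 Setup

Write $z=LX$ with $X\sim N(0,I_d)$ and $\Lambda=LL^\top$. For a fixed $b\ge1$, assume
$$\|\Lambda\|\le1,\qquad \operatorname{tr}\Lambda\ge d/b,\qquad d/b\le\log K\le bd.\tag{2}$$

**Balanced rule.** Assign $X$ to the code minimizing $|LX-c_i|^2+b_i$. The biases $b_i$ give every code probability $1/K$, with ties shared uniformly. Such biases exist and yield the optimal transport to the uniform law on the codebook (Aurenhammer et al., 1998). In each round, draw one independent sample $X_i$ from the cell of each code and set
$$c_i\leftarrow(1-\gamma)c_i+\gamma LX_i.\tag{3}$$
This is the exponential moving average with decay $1-\gamma$ and constant counts.

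**Splitting rule.** Draw $K$ independent latents $z_k$ and find their nearest codes $q(z_k)$. Form the candidates $(1-\gamma)q(z_k)+\gamma z_k$. The new codebook is any set of at most $K$ points containing at least $K/b$ candidates. It may be chosen after seeing the batch.

Keeping all candidates means that a code hit several times is split, and its copies overwrite the unused codes. Ordinary minibatch updating with step $\gamma$ and no respawn also qualifies, as long as at least $K/b$ codes are hit exactly once per round.

For either rule, $D_n$ denotes the population distortion after $n$ rounds, under that rule's assignment.

### 3.2 Convergence to the water level

**Theorem 1.** For every $b$ there are $C,\gamma_0>0$ with the following property. Fix $0<\gamma\le\gamma_0$ and $n$. Assume (2), and run the balanced rule from any codebook with $\max_i|c_i|\le b\sqrt d$. With probability tending to one as $d\to\infty$,
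$$0\le D_n-D^\star\le(1-\gamma^2)^n(D_0-D^\star)+C\gamma^{1/6}d.$$
The upper bound also holds if round $k$ uses an encoder $L_k$ chosen from the past, provided $\|L_k\|\le1$ and $\|L_k-L\|_F^2=o(d)$ uniformly.

The initial codes may form a lattice, lie in the wrong subspace, or all coincide.

**Theorem 2.** For every $b$ there are $C,\gamma_0>0$ with the following property. Fix $0<\gamma\le\gamma_0$ and $n$. Assume (2), $\Lambda\succ0$ and $D_0\le bd$, and run the splitting rule. With probability tending to one as $d\to\infty$,
$$D_n-d\theta\le(1-\gamma^2)^n(D_0-d\theta)+C\gamma^{1/4}d.$$
If every $\lambda_j\ge\theta$, then $d\theta=D^\star$.

**Proof sketch.** Soften the assignment at a temperature $\tau$. This frees $H$ nats at a distortion cost of at most $2\tau H$. Spend those nats on choosing a code whose fresh noise points toward the input. If the cells have variances $s_j$, the net effect of the noise on distortion is at most about
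$$\gamma^2\sum_j s_j(1-s_j/\tau).$$
Unless the codebook is already improving quickly, a Fisher information inequality forces $\tau\le\theta+O(\gamma^{1/3})$. Since $s(1-s/\tau)\le\tau-s$, this gives Theorem 2.

Below the water level, noise is harmful and must be removed by the drift toward the centroids. A logarithmic correction to the distortion, modeled on the entropy in a Langevin free energy, accounts for this exchange and gives Theorem 1. Full proofs are in Appendix A.

### 3.3 RD-AE as the limit of training

Now train all parameters together. In each round, draw a balanced batch for the current encoder and update the codebook by (3). On the same batch, take a step of size $h$ along (1), then clip the singular values of both weights at $b$. Let $W(k)$ be the pair of weights after $k$ rounds.

**Theorem 3.** Fix $b,T,\varepsilon>0$. Assume that:

- $\|\Sigma\|\le b$, $0\le\beta\le b$ and $d/b\le\log K\le bd$;
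- initially $\max_i|c_i|\le b\sqrt d$ and $\|K^{-1}\sum_ic_ic_i^\top\|\le b$;
- the RD-AE solution $\overline W$ started at $W(0)$ has operator norms at most $b$ and water level at least $1/b$ on $[0,T]$.

Then
$$\lim_{\gamma\to0}\ \limsup_{h\to0}\ \limsup_{d\to\infty}\ \mathbb P\Big(\max_{kh\le T}\|W(k)-\overline W(kh)\|_F^2>\varepsilon d\Big)=0.$$

**Proof sketch.** Theorem 1 needs no assumption on the structure of the codebook, so it can be restarted at any time during training. The codebook therefore stays nearly optimal. Near-optimal distortion determines $M_1$ and $M_2$ approximately, and Grönwall's inequality finishes the proof.

## 4 Discussion and Limitations

In the regime of Theorem 3, the weight trajectories that RD-AE predicts for collapse and warm-up belong to a VQ-VAE with a finite, trained codebook. They occur even though all codes are used equally.

**Scope and future work.** The results are asymptotic and give no useful numerical bound at current tokenizer sizes. The exponents are not optimized. The balanced rule uses exact population biases, which a practical system would estimate. For nearest-neighbor assignment with submerged modes, Theorem 2 leaves a gap of $\sum_j(\theta-\lambda_j)_+$ to Shannon's bound. We do not close this gap, and we do not treat non-Gaussian latents or nonlinear networks.

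## A Proofs for Section 3

### A.1 Conventions and standard facts

Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $b$. We fix a sufficiently small $\gamma$ and then let $d\to\infty$. Terms $o(d)$ may depend on $\gamma$ and $n$, and are uniform over the sets of codes considered.

Let $G=N(0,\Lambda)$, with $\Lambda$ diagonal and positive definite. Singular covariances are covered in A.4. Brackets $\langle\cdot\rangle$ denote the average over a set $A$ of code indices.

Call a law *regular* if its density is $e^{-U}$ with $U-|z|^2/2$ convex, possibly infinite. Products of regular laws are regular. A regular law $P$ satisfies the following (Bakry et al., 2014).

- **(F1)** $\operatorname{Var}_Pg\le\mathbb E_P|\nabla g|^2$. In particular, $\operatorname{Cov}P\preceq I$.
- **(F2)** $\mathcal W^2(Q,P)\le2\,\mathrm{KL}(Q\|P)$ for every $Q$.
- **(F3)** An $\ell$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\ell^2)}$.

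We also use bounded Stein kernels (Fathi, 2019).

- **(F4)** If $P$ is regular and centered, with smooth positive density, there is a matrix field $\mathcal T$ with $\|\mathcal T\|\le1$ such that $\mathbb E[Zg(Z)]=\mathbb E[\mathcal T(Z)\nabla g(Z)]$ for smooth Lipschitz $g$. Consequently $\mathbb E\mathcal T=\operatorname{Cov}P$.

Three consequences will be needed. First, an optimal coupling and Cauchy–Schwarz give, for regular $P,Q$,
$$|\mathbb E_PZ-\mathbb E_QZ|\le\mathcal W(P,Q),\qquad\|\operatorname{Cov}P-\operatorname{Cov}Q\|_1\le2\sqrt d\,\mathcal W(P,Q).\tag{4}$$

Second, suppose $\langle P_i\rangle\le\kappa G$ as measures and $\operatorname{Var}_Gg=O(d)$. Then $\langle(\mathbb E_{P_i}g-\mathbb E_Gg)^2\rangle=O(\kappa d)$, so
$$|\mathbb E_{P_i}g-\mathbb E_Gg|\le d^{7/8}\quad\text{outside an }O(\kappa d^{-3/4})\text{ fraction of indices}.\tag{5}$$

Third, if two laws have divergence at most $2bd$ from $G$, their covariances satisfy
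$$\operatorname{tr}(S\tilde S)\ge c_0d\tag{6}$$
for some $c_0=c_0(b)\in(0,1)$. Indeed, the divergence is at least $\frac12\sum_j(u_j-1-\log u_j)$, where $u_j$ are the eigenvalues of $\Lambda^{-1/2}S\Lambda^{-1/2}$. For small $c$, at most $d/(4b^2)$ of them are below $c$. Hence $S\succeq c(\Lambda-N)$ for some $0\preceq N\preceq\Lambda$ of at most that rank. The same holds for $\tilde S$, and $\operatorname{tr}\Lambda^2\ge d/b^2$ gives (6). Set $\tau_0=c_0/4$.

### A.2 The information cost of correlation

**Lemma 4.** Let $\pi,P$ be regular, with covariances $\tilde S,S$, and let $\pi$ have a smooth positive density. Put $\tilde\sigma=\operatorname{tr}(\tilde SS)$. For each $t\in[0,1]$ there is a coupling $(Z,Z')$ of $\pi$ and $P$, with density $r$ relative to $\pi\otimes P$, such that
$$\chi:=\operatorname{tr}\operatorname{Cov}(Z,Z')=t\tilde\sigma+O(t^2d),\qquad \mathbb E\log r=\tfrac12t^2\tilde\sigma+O(t^3d).$$
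Moreover, $\mathbb E\log r\le t^2d$ and $\operatorname{Var}\log r=O(d)$.

*Proof.* Center both laws and take the coupling that maximizes $t\chi-\mathbb E\log r$. For sub-Gaussian marginals it exists and has the form
$$r=\exp\big(t\,z\cdot z'-\varphi(z)-\psi(z')\big),$$
where each potential is the log-Laplace transform that normalizes $r$ in the other variable (see Mena and Niles-Weed, 2019). The potentials are smooth and convex, so the conditional laws are regular.

Let $m(z)=\mathbb E[Z'\mid z]$. Then $\nabla\varphi=tm$ and $\nabla m=t\operatorname{Cov}(Z'\mid z)$. By (F4),
$$\chi=\mathbb E[Z\cdot m(Z)]=t\,\mathbb E\operatorname{tr}\big(\mathcal T(Z)\operatorname{Cov}(Z'\mid Z)\big)\le td.$$
Comparison with the independent coupling gives $\mathbb E\log r\le t\chi\le t^2d$. By (F2) and (4), $\mathbb E\|\operatorname{Cov}(Z'\mid Z)-S\|_1=O(td)$. This proves the formula for $\chi$.

The maximum value is convex in $t$, vanishes at zero and has subgradient $\chi$. It therefore equals $t^2\tilde\sigma/2+O(t^3d)$, which gives the formula for $\mathbb E\log r$.

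Finally, (F1) bounds the variances of $\varphi(Z)$, $\psi(Z')$ and $Z\cdot m(Z)$ by $O(d)$. Also $\mathbb E\operatorname{Var}(Z\cdot Z'\mid Z)\le d$. ∎

### A.3 One round of training

For a code $c_i$ with cell law $P_i$, let $m_i$ and $S_i$ be the mean and covariance of $P_i$. Put $v_i=m_i-c_i$ and $\mathcal D_i=|v_i|^2+\operatorname{tr}S_i$.

A *block* is a family $(c_i,P_i)_{i\in A}$, with $Kd^{-1/4}\le|A|\le K$, satisfying three conditions.

- **(B1)** $|c_i|=O(\sqrt d)$, each $P_i$ is $G$ conditioned on a convex set, and $\langle P_i\rangle\le d^{1/4}G$.
- **(B2)** Each of $|v_i|^2$, $\operatorname{tr}S_i$ and $\operatorname{tr}S_i^2$ varies by $o(d)$ over $A$.
- **(B3)** Whenever $\langle\pi_i\rangle=G$, we have $\mathbb E_{\pi_i}|Z-c_i|^2\ge\mathcal D_i-o(d)$ outside an $O(d^{-1/2})$ fraction of $A$.

Define
$$a_j=\langle c_{ij}^2\rangle,\quad \nu_j=\langle v_{ij}^2\rangle^{1/2},\quad s_j=\langle(S_i)_{jj}\rangle,\quad V=\sum_j\nu_j^2,\quad D=V+\sum_js_j,\quad\sigma=\langle\operatorname{tr}S_i^2\rangle.$$
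By (F1) in whitened coordinates, $s_j\le\lambda_j$. By (B1), $P_i\le d^{1/4}|A|G$. Hence $|m_i|^2=O(d)$ by (F2), and $\sigma\ge c_0d$ by (6). Jensen's inequality gives $\sigma\ge\sum_js_j^2$.

Draw independent $Z_i\sim P_i$ and set $Y_i=(1-\gamma)c_i+\gamma Z_i$. For $A'\subseteq A$, let $D^+$ be the expected squared Wasserstein distance from $G$ to the uniform law on $(Y_i)_{i\in A'}$.

**Proposition 5.** Every block has a subset $A'$, of size at least $|A|/(2d^{1/4})$, for which one of the following holds.

**(i)** $D^+\le D-\gamma V-\gamma^2D+C\gamma^{9/4}d$.

**(ii)** $V\le4\gamma d$, and for some $\tau\in[\tau_0,\theta+C\gamma^{1/3}]$,
$$D^+\le D-2\gamma V+\gamma^2\sum_js_j(1-s_j/\tau)+C\gamma^{9/4}d.\tag{7}$$
Moreover, there are $q_j\in[0,\sqrt{\lambda_j}]$ and $e_j\ge0$, with $\sum_je_j^2\le C\gamma^2d$, such that
$$|q_j-\sqrt{a_j}|\le\nu_j+e_j,\qquad\Big(1-\frac{\lambda_j-q_j^2}{\tau}\Big)\sqrt{a_j}\le\nu_j+e_j.\tag{8}$$

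*Proof.* **Large drift.** Suppose $V>4\gamma d$. Take $A'=A$ and pair $Y_i$ with an independent draw from $P_i$. The expected cost is $D-2\gamma V+\gamma^2D$. The source marginal $\langle P_i\rangle$ is within Wasserstein distance $o(\sqrt d)$ of $G$, by (B1) and (F2). Since $2\gamma^2D\le2\gamma^2(V+d)\le\gamma V$, we obtain (i). From now on, $V\le4\gamma d$.

**Softening the cells.** Put
$$f(s)=\frac{\gamma^2\sigma}{2s\max(s,\tau_0)}.$$
Over temperatures $\tau_i>0$ and offsets $g_i$ with $\sum_ig_i=0$, minimize
$$\mathbb E_G\max_w\sum_{i\in A}w_i\big(Z\cdot c_i-g_i-\tau_i\log w_i\big)+\Big\langle\int_{\tau_i}^\infty f\Big\rangle,$$
where $w$ ranges over probability vectors. A minimum exists. The integral diverges as $\tau_i\to0$. Testing with the average of the uniform vector and a point mass at the smallest $g_i$ shows divergence when the offsets or temperatures are unbounded.

The inner maximizer is unique and satisfies
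$$\log w_i(z)=\frac{z\cdot c_i-F(z)}{\tau_i}+\text{const}_i,$$
where $F$ is determined by $\sum_iw_i=1$. This function is smooth. It is convex because its epigraph is a sublevel set of a sum of exponentials of affine functions. Its gradient is a convex combination of the $c_i$.

Differentiating the objective at its minimum shows that $\pi_i=|A|w_iG$ is a probability law and that
$$H_i:=\mathbb E_{\pi_i}\log(1/w_i)=f(\tau_i).$$
The laws $\pi_i$ are regular and average to $G$. Since $\mathrm{KL}(\pi_i\|G)=\log|A|-H_i$, we have $H_i\le bd$, and hence $\tau_i\ge c\gamma^2$.

Let $\tilde m_i,\tilde S_i$ be the mean and covariance of $\pi_i$, and let $\tilde{\mathcal D}_i=\mathbb E_{\pi_i}|Z-c_i|^2$. Apply (5) to $2F(z)-|z|^2$ for both families of laws, and apply (B3). Outside an $O(d^{-1/2})$ fraction of indices,
$$2\tau_i\big(\mathbb E_{P_i}\log(1/w_i)-H_i\big)=\mathcal D_i-\tilde{\mathcal D}_i+o(d)\le o(d).$$
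Call these indices *typical*. We have $\log(1/w_i)\ge0$ and $\mathrm{KL}(P_i\|\pi_i)\le\frac14\log d+\mathbb E_{P_i}\log(1/w_i)$. Typical indices therefore satisfy
$$\tilde{\mathcal D}_i\le\mathcal D_i+2\tau_iH_i+o(d),\qquad\mathcal W^2(P_i,\pi_i)\le2H_i+o(d).\tag{9}$$

Let $A_0$ consist of the $\lceil|A|d^{-1/4}\rceil$ indices of lowest temperature. Let $\tau$ be the largest temperature in $A_0$, and let $A'$ be the set of its typical members. This set has the required size.

**Spending the entropy.** For $i\in A'$, couple $Z\sim\pi_i$ with $Z_i\sim P_i$ by Lemma 4, with parameter $t_i$. Write $\hat\tau_i=\max(\tau_i,\tau_0)$. By (9), (4) and $|v_i|^2=O(\gamma d)$,
$$\begin{aligned}\mathbb E|Z-Y_i|^2&=\tilde{\mathcal D}_i-2\gamma(\tilde m_i-c_i)\cdot v_i-2\gamma\chi_i+\gamma^2\mathcal D_i\\&\le D-2\gamma V+\gamma^2D+\frac{\gamma^2\sigma}{\hat\tau_i}+C\gamma^{3/2}\sqrt{H_id}-2\gamma\chi_i+o(d).\end{aligned}$$

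If $H_i\le\gamma^{3/2}d$, then (4) and (9) give $\operatorname{tr}(\tilde S_iS_i)=\sigma+O(\gamma^{3/4}d)$. Choose $t_i=(1-\sqrt\gamma)\gamma/\hat\tau_i$. Lemma 4 gives
$$\mathbb E\log r_i\le\frac{\gamma^2\sigma}{2\hat\tau_i^2}\le H_i,\qquad\chi_i\ge\frac{\gamma\sigma}{\hat\tau_i}-C\gamma^{3/2}d.$$

If $H_i>\gamma^{3/2}d$, choose $t_i=c_1\sqrt{H_i/d}$ with $c_1=c_1(b)$ small. Again $\mathbb E\log r_i\le H_i$, and (6) gives $\chi_i\ge c\sqrt{H_id}$. For small $\gamma$, this dominates both $\gamma\sigma/\tau_0$ and $C\sqrt{\gamma H_id}$.

In both cases, since $\tau_i\le\tau$,
$$\mathbb E|Z-Y_i|^2\le D-2\gamma V+\gamma^2D-\frac{\gamma^2\sigma}{\max(\tau,\tau_0)}+C\gamma^{9/4}d.\tag{10}$$

**Realizing the coupling.** We use the soft-covering calculation of Hou and Kramer (2013). Given all the $Z_i$, choose $i$ uniformly from $A'$ and draw $Z$ from its conditional law given $Z_i$. The resulting source marginal $Q$ has density
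$$\frac{dQ}{dG}(z)=\frac{|A|}{|A'|}\sum_{k\in A'}w_k(z)r_k(z,Z_k).$$
We have $\mathbb Er_k(z,Z_k)=1$ and $\sum_kw_k\le1$. Jensen's inequality over the $Z_k$ with $k\ne i$ therefore gives
$$\mathbb E\,\mathrm{KL}(Q\|G)\le\log\frac{|A|}{|A'|}+\frac1{|A'|}\sum_{i\in A'}\mathbb E\log(1+w_ir_i).$$
The variable $\log(w_ir_i)$ has nonpositive mean. Its standard deviation is $O(\sqrt d/\gamma^2)$, by Lemma 4 and (F1). The divergence is thus $o(d)$. By (F2), the bound (10) holds for $D^+$, after increasing $C$.

If $\tau<\tau_0$, then $\sigma/\tau_0\ge4d\ge2D$ gives (i). Assume henceforth that $\tau\ge\tau_0$. Then $\sigma\ge\sum_js_j^2$ gives (7).

**The Fisher information bound.** Outside $A_0$ we have $H_i\le C\gamma^2d$. Since $A_0$ and the atypical indices form a vanishing fraction of $A$,
$$\langle H_i\rangle+\langle|\tilde m_i-m_i|^2\rangle\le C\gamma^2d.$$
Draw $Z\sim G$ and $I\sim w(Z)$, and put
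$$y=\nabla\log w_I(Z)=\frac{c_I-\nabla F(Z)}{\tau_I}.$$
Differentiating $\sum_iw_i=1$ gives $\mathbb E[y\mid Z]=0$. Integration by parts gives $\tilde m_i=\Lambda\,\mathbb E[y\mid I=i]$. Consequently,
$$B_j:=\mathbb E[Z_jc_{Ij}]=\lambda_j\mathbb E[\tau_Iy_j^2]\ge0.$$
Let $\epsilon_j=\mathbb E[y_j^2\mathbf 1_{I\in A_0}]$. Since $|y|^2=O(d/\gamma^4)$, we have $\sum_j\epsilon_j=o(d)$. The average Fisher information of the $\pi_i$ in coordinate $j$ is $J_j=1/\lambda_j+\mathbb Ey_j^2$. Thus
$$\lambda_jJ_j\le1+B_j/\tau+\epsilon_j.\tag{11}$$

Set $q_j=B_j/\sqrt{a_j}$, with $q_j=0$ if $a_j=0$. Linear prediction and the Cramér–Rao inequality give
$$\lambda_j-q_j^2\ge\mathbb E\operatorname{Var}(Z_j\mid I)\ge1/J_j.$$
With (11), this yields $q_j^2\le(\lambda_j-q_j^2)q_j\sqrt{a_j}/\tau+\epsilon_j$. Therefore
$$q_j\le(\lambda_j-q_j^2)\sqrt{a_j}/\tau+\sqrt{\epsilon_j}.\tag{12}$$
Cauchy–Schwarz also gives $|q_j-\sqrt{a_j}|\le\langle(\tilde m_{ij}-c_{ij})^2\rangle^{1/2}$. So (8) holds with
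$$e_j=\langle(\tilde m_{ij}-m_{ij})^2\rangle^{1/2}+\sqrt{\epsilon_j}.$$

**Locating the temperature.** Inequalities (11) and (12) remain true with $\bar\tau=\min(\tau,1)$ in place of $\tau$. From (12) and the bound on $|q_j-\sqrt{a_j}|$,
$$q_j(q_j^2+\bar\tau-\lambda_j)\le\nu_j+e_j.$$
Hence $q_j^2\le(\lambda_j-\bar\tau)_++(\nu_j+e_j)^{2/3}$. Also $B_j\le q_j^2+\nu_j+e_j$.

Stam's inequality (1959), applied after rescaling the coordinates and averaged over $I$, gives $h(Z\mid I)\ge\frac12\sum_j\log(2\pi e/J_j)$. Using (11) and $\sum_j(\nu_j+e_j)^2\le C\gamma d$,
$$\log|A|-\langle H_i\rangle\le\tfrac12\sum_j\log(\lambda_jJ_j)\le\rho(\bar\tau)+C\gamma^{1/3}d.$$
It follows that $\rho(\bar\tau)\ge\log K-C\gamma^{1/3}d\ge d/(2b)$. Therefore $\tau=\bar\tau<1$. Since $\tau\ge\tau_0$, at least $cd$ eigenvalues exceed $\tau$. If $\tau>\theta$, then
$$cd\log(\tau/\theta)\le2\big(\rho(\theta)-\rho(\tau)\big)\le C\gamma^{1/3}d.$$
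Thus $\tau\le\theta+C\gamma^{1/3}$. ∎

### A.4 Proof of Theorem 1

The lower bound is Shannon's converse. We prove the upper bound with drifting encoders. An arbitrarily small change of the reference $L$ makes it invertible while preserving (2) and the drift condition. All cell statistics below refer to $Z=LX$. The corresponding total distortion differs from the true one by $o(d)$.

The cell laws average to the source law. A union bound therefore gives $\max_i|X_i|=O(\sqrt d)$ in all $n$ rounds, with probability $1-o(1)$. On this event every codeword has norm $O(\sqrt d)$.

**Optimality of the assignment.** In round $k$, let $\phi(X)=\min_i(|L_kX-c_i|^2+b_i)$. By (F1), its variance is $O(d)$. We have $|L_kX-c_i|^2\ge\phi(X)-b_i$, with equality on cell $i$.

Apply (5) to $\phi$ and to $|(L_k-L)X|^2$. For any set $A$ and any family with $\langle\pi_i\rangle=G$, all but $O(Kd^{-3/4})$ indices satisfy
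$$\mathbb E_{\pi_i}|Z-c_i|^2\ge\mathcal D_i-o(d).$$
This proves (B3) whenever $|A|\ge Kd^{-1/4}$. Let $\mu_{A'}$ be the uniform law on the codes in $A'$. Applying the same inequality to an optimal coupling gives
$$\mathcal W^2(\mu_{A'},G)\ge\langle\mathcal D_i\rangle_{A'}-o(d)\qquad\text{whenever }|A'|\ge K/(2\sqrt d).\tag{13}$$

**Concentration for all subsets.** Condition on the past. For such a set $A'$ and any coordinate set $E$, consider two functions of the updated codes:
$$\mathcal W(\mu_{A'},G),\qquad\Big\langle\sum_{j\in E}c_{ij}^2\Big\rangle_{A'}^{1/2}.$$
Both are $|A'|^{-1/2}$-Lipschitz in the fresh samples. By (F3), a deviation of $d^{1/3}$ has probability at most $2e^{-Kd^{1/6}/4}$. There are at most $2^{K+d+1}$ such functions. With probability $1-o(1)$, all their squares are within $o(d)$ of their conditional expectations.

Replacing the actual update by $Y_i$ changes these expectations by $o(d)$. Indeed, Cauchy–Schwarz gives
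$$\big\langle\mathbb E|(L_k-L)X_i|^2\big\rangle_{A'}\le\|L_k-L\|_F^2+O(d^{3/4}).$$
We may therefore apply Proposition 5 even to blocks chosen after seeing the samples.

**Partitioning the codes.** Round $|v_i|^2$, $\operatorname{tr}S_i$ and $\operatorname{tr}S_i^2$ to multiples of $d/\log d$, at all times $0,\dots,n$. Group codes with identical records. There are $(\log d)^{O(n+1)}$ groups. Those smaller than $Kd^{-1/4}$ contribute $o(d)$ to the distortion. Every other group is a block at every time.

Fix one such group. By (13), concentration and (B2), its next value of $D$ is at most $D^++o(d)$. Put $\alpha=\gamma^{4/3}$ and
$$\mathcal E=-\frac\gamma2\sum_j\lambda_j\log(a_j+\alpha),\qquad\mathcal L=D+\mathcal E.$$
Then $|\mathcal E|\le C\gamma\log(1/\gamma)d$. We claim that in every round
$$\Delta\mathcal L\le-\gamma^2(D-D^\star)+C\gamma^{13/6}d.\tag{14}$$

**Change of the logarithmic term.** Write $\langle c_{ij}v_{ij}\rangle=x_j\sqrt{a_j}$ with $|x_j|\le\nu_j$. Then
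$$\mathbb E\langle Y_{ij}^2\rangle\ge(\sqrt{a_j}+\gamma x_j)^2+\gamma^2s_j.$$
The actual next values of $a_j$ differ from these expectations by $o(d)$ in $\ell^1$.

Use $\log(1+s)\ge s-s^2$ for the noise term. For the drift term, use that $r\mapsto\log(r^2+\alpha+\gamma^2s_j)$ has second derivative at least $-2/\alpha$. With
$$u_j=\frac{\gamma}{2(a_j+\alpha)},\qquad\xi_j=\frac{\nu_j}{\sqrt{a_j+\alpha}},$$
we obtain
$$\Delta\mathcal E\le\gamma^2\sum_j\lambda_j(\xi_j-s_ju_j)+\gamma^{5/3}V+\gamma^{7/3}d+o(d).$$

Next, $\lambda_j=s_j+\langle m_{ij}^2\rangle+\delta_j$, where $\sum_j|\delta_j|=o(d)$. To see this, apply Cauchy–Schwarz and (B1) to $\sum_j\pm(Z_j^2-\lambda_j)$. We also have $\langle m_{ij}^2\rangle\le2a_j+2\nu_j^2$, $2a_ju_j\le\gamma$ and $2u_j\le\gamma^{-1/3}$. Hence
$$\Delta\mathcal E\le\gamma^2\sum_j(\lambda_j\xi_j-\lambda_j^2u_j)+C\gamma^{5/3}V+C\gamma^{7/3}d.\tag{15}$$

**Case (i).** We have $\lambda_j\xi_j-\lambda_j^2u_j\le\xi_j^2/(4u_j)=\nu_j^2/(2\gamma)$. Thus $\Delta\mathcal E\le\gamma V+C\gamma^{7/3}d$, and (14) follows.

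**Case (ii).** Put $k_j=\big(1-(\lambda_j-q_j^2)/\tau\big)_+\in[0,1]$. By (8), $|\langle m_{ij}^2\rangle^{1/2}-q_j|\le2\nu_j+e_j$. Therefore $\sum_j|s_j-(\lambda_j-q_j^2)|\le C\sqrt\gamma\,d$, and
$$\sum_js_j(1-s_j/\tau)\le\sum_j\lambda_jk_j-\sum_j(s_j-\tau)_++C\sqrt\gamma\,d.$$
Adding (7) and (15) gives
$$\Delta\mathcal L\le\gamma^2\sum_j\big[R_j-(s_j-\tau)_+\big]+C\gamma^{9/4}d,\qquad R_j=-\frac{\xi_j^2}{u_j}+\lambda_j\xi_j-\lambda_j^2u_j+\lambda_jk_j.$$
By (8), $k_j\le\xi_j+\kappa_j\sqrt{u_j}$, where $\kappa_j=(e_j+\sqrt\alpha)\sqrt{2/\gamma}$. Completing the square gives $R_j\le\kappa_j\lambda_j\sqrt{u_j}$. Using $k_j\le1$ instead gives $R_j\le1-\frac34\lambda_j^2u_j$. Together these imply $R_j\le2\kappa_j$, so $\sum_jR_j\le C\gamma^{1/6}d$.

Finally, since $s_j\le\lambda_j$,
$$\sum_j(s_j-\tau)_+\ge D-V-\sum_j\min(\lambda_j,\tau)\ge D-D^\star-C\gamma^{1/3}d.$$
This proves (14).

**Iteration.** The bound on $|\mathcal E|$ turns (14) into
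$$\mathcal L_{k+1}-D^\star\le(1-\gamma^2)(\mathcal L_k-D^\star)+C\gamma^{13/6}d.$$
Iterate, and average over the groups. ∎

### A.5 Proof of Theorem 2

Consider a round with distortion $D_k\le(b+2)d$. Let $p_i$ be the cell probabilities, $I_\ell$ the code hit by sample $\ell$, and $N_i$ the number of hits on code $i$. Then
$$\mathbb E\frac{N_{I_\ell}}{Kp_{I_\ell}}\le\sum_{i:p_i>0}\frac{1+Kp_i}{K}\le2.$$
The function $\phi(z)=\min_i|z-c_i|^2$ has mean $D_k$ and variance $O(d)$. By Markov's inequality, with probability $1-o(1)$ all but $o(K)$ samples satisfy
$$N_{I_\ell}\le Kp_{I_\ell}\log d,\qquad|\mathcal D_{I_\ell}-D_k|\le d^{7/8}.$$
Their cells have probability at least $1/(K\log d)$. By (F2), their codes have norm $O(\sqrt d)$.

Among the retained candidates with these properties, round the three statistics in (B2) to multiples of $d/\log d$. Let $A$ be the largest resulting group, indexed by samples, so that $|A|\ge cK/\log^3d$. The bound on $N_{I_\ell}$ gives (B1). Applying (5) to $\phi$ gives (B3). Thus $(c_{I_\ell},P_{I_\ell})_{\ell\in A}$ is a block, with $D=D_k+o(d)$.

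Given all the $I_\ell$, the samples are independent with these cell laws. The concentration argument of A.4 applies to every large subset. Since the new codebook contains the candidates in $A'$, we get $D_{k+1}\le D^++o(d)$.

Using $s(1-s/\tau)\le\tau-s$, either case of Proposition 5 yields
$$D_{k+1}-d\theta\le(1-\gamma^2)(D_k-d\theta)+C\gamma^{9/4}d.$$
For small $\gamma$ this preserves $D_k\le(b+2)d$. Iteration proves the theorem. ∎

### A.6 Proof of Theorem 3

Here constants may also depend on $T$.

**Distortion determines the moments.** Write $x=\Sigma^{1/2}X$ and $\Gamma=\Sigma^{1/2}W_1^\top W_1\Sigma^{1/2}$. Let $U$ be the average covariance of $X$ within a cell, and let $V=K^{-1}\sum_i|v_i|^2$. The distortion is $V+\operatorname{tr}\Gamma U$. The Gaussian maximum-entropy bound gives
$$0\prec U\preceq I,\qquad-\log\det U\le2\log K.$$
The minimum of $\operatorname{tr}\Gamma U$ over this set is $D^\star$. Thus the excess distortion $\Delta$ bounds both $V$ and $\operatorname{tr}\Gamma U-D^\star$.

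Use bars for RD-AE quantities, so that $\bar U=\min(1,\bar\theta/\bar\Gamma)$. On $0\prec U\preceq I$, the function $\operatorname{tr}\bar\Gamma U-\bar\theta\log\det U$ is $\bar\theta$-strongly convex and is minimized at $\bar U$. Also $-\log\det\bar U=2\log K$. Therefore
$$\tfrac12\bar\theta\|U-\bar U\|_F^2\le\operatorname{tr}\bar\Gamma(U-\bar U)\le\Delta+\|\Gamma-\bar\Gamma\|_F\|U-\bar U\|_F.$$

Put $B=\Sigma^{1/2}(I-U)\Sigma^{1/2}$. If the codes were centroids, their moments would be $W_1B$ and $W_1BW_1^\top$. The RD-AE moments have the same form, with $\bar B$. When $\|M_2\|\le C$, Bessel's inequality shows that replacing centroids by codes changes each moment by at most $C\sqrt V$ in Frobenius norm. The true and RD-AE vector fields consequently differ by at most
$$C\big(\|W-\overline W\|_F+\sqrt\Delta\big).\tag{16}$$
The same argument with $\Delta=0$ shows that the RD-AE field is Lipschitz along its solution.

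**Uniform bounds.** Each batch moment differs from its conditional mean by $O(d^2/K)$ in mean squared Frobenius norm. For fixed $h$, these errors are $o(1)$ in all $T/h$ rounds, with probability $1-o(1)$. Likewise, all samples have norm $O(\sqrt d)$.

By convexity, (3) then preserves $\max_i|c_i|\le C\sqrt d$ and $\|M_2\|\le C$. Each weight step has Frobenius norm at most $Ch\sqrt d$. Freeze the weights and stop the comparison if any of these bounds fails.

**Tracking.** Let $E_k=\|W(k)-\overline W(kh)\|_F/\sqrt d$. Stop also when $E_k^2>\varepsilon$; we may assume that $\varepsilon$ is small. The bounds on the water level and rate imply $\operatorname{tr}\bar\Gamma\ge cd$. Before stopping, the same holds for $\Gamma$ with a smaller $c$.

Take $n=\lceil\gamma^{-2}\log(1/\gamma)\rceil$. Over $n$ rounds the encoder moves by at most $Cnh\sqrt d$. After a constant rescaling, apply Theorem 1 conditionally from round $k-n$. It gives $\Delta_k\le C\gamma^{1/6}d$, except with probability tending to zero as $d\to\infty$ and then $h\to0$. This convergence is uniform in $k\ge n$ and in the starting state, since otherwise a diagonal sequence would contradict that theorem. Before stopping we always have $\Delta_k\le Cd$.

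Clipping is a Frobenius projection onto a convex set containing $\overline W$, so it cannot increase the error. By (16),
$$E_{k+1}\le(1+Ch)E_k+Ch\big(\sqrt{\Delta_k/d}+h+o(1)\big).$$
The first $n$ rounds contribute $O(nh)$. Grönwall's inequality for the stopped process gives
$$\limsup_{h\to0}\ \limsup_{d\to\infty}\ \mathbb E\max_kE_k\le C\gamma^{1/12}.$$
Markov's inequality and the limit $\gamma\to0$ complete the proof. ∎
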